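# CONTINUOUS SPLITTINGS OF MONOTONE OPERATORS AND THE REDUCTION OF MULTI-VALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an everywhere defined maximal monotone operator on $\mathbb R^s$. We ask whether $F=\partial\psi-G$ for a convex function $\psi$ and a continuous, single-valued, strongly monotone mapping $G$. Such a splitting turns every mixed variational inequality with cost operator $F$ into a single-valued one. We prove that it exists for every continuous $F$ in every dimension, with $\psi$ of class $C^1$, and for every multi-valued $F$ when $s\le2$. For $s\ge3$ we construct a bounded $F$ that is not the sum of a convex subdifferential and any single-valued mapping. The first result follows from a theorem valid for all $F$ and $s$: the operator $F$ is a monotone summand of a subdifferential whose value at each point spans exactly the same directions as that of $F$. Whenever the continuous splitting exists, a proximal-like subgradient algorithm with kernel $\psi$ converges on solvable problems, without Lipschitz continuity or a linesearch. The kernel depends only on $F$, but it is not given in closed form.

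**2020 Mathematics Subject Classification:** 47H05, 47J20, 26B25, 65K15.

**Keywords:** Multi-valued variational inequalities, monotone operator, subdifferential, concavity maximum principle, proximal method.

## 1. Introduction

Let $C\subseteq\mathbb R^s$ be closed and convex, and let $g:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. By a *cost operator* we mean a maximal monotone mapping $F:\mathbb R^s\to2^{\mathbb R^s}$ whose values are all nonempty. The multi-valued mixed variational inequality asks for $x^*\in C$ and $w^*\in F(x^*)$ with

$$\langle w^*,x-x^*\rangle+g(x)-g(x^*)\ge0,\quad\forall x\in C.\tag{1.1}$$

For a single-valued mapping $F$, monotone or not, this problem is denoted by $VI(C,F,g)$.

For Lipschitz continuous monotone mappings, the extragradient method of Korpelevich [17] uses two projections per iteration. The projection and contraction methods of He [13] and of Solodov and Tseng [22] use one. Anh, Thach and Kim [3] proposed a method of the second kind for Problem (1.1). With a constant stepsize $\lambda$, and with $u^k\in F(x^k)$ and $v^k\in F(y^k)$, it reads

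$$\begin{cases}y^k=prox_{\lambda g}(x^k-\lambda u^k),\\ d^k=x^k-y^k-\lambda(u^k-v^k),\\ x^{k+1}=x^k-\gamma_k\|d^k\|^{-2}\langle x^k-y^k,d^k\rangle d^k.\end{cases}\tag{1.2}$$

They assume that $F$ is $L$-Lipschitz continuous in the Hausdorff distance. By a result of Kenderov [14], this forces $F$ to be single-valued (Remark 2.2). Two questions therefore remain. Which cost operators can a scheme like (1.2) handle? And is Problem (1.1) really more general than $VI(C,F,g)$, or can the multi-valued part of $F$ always be moved into $g$?

Both questions lead to the identity

$$\partial\psi(x)=F(x)+G(x),\quad\forall x\in\mathbb R^s.\tag{1.3}$$

We call $(\psi,G)$ a *splitting* of $F$ if (1.3) holds, $\psi:\mathbb R^s\to\mathbb R$ is convex, and $G$ is a strongly monotone cost operator. The splitting is *continuous* if $G$ is single-valued, and hence continuous. For $\lambda L<1$, scheme (1.2) uses the continuous splitting $\psi=\|\cdot\|^2/(2\lambda)$, $G=I/\lambda-F$. Any other continuous splitting gives a convergent scheme of the same form. It also identifies Problem (1.1) with $VI(C,-G,g+\psi)$ for all $C$ and $g$ at once.

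Write $\operatorname{par}A=\operatorname{span}(A-A)$. Our results are the following.

**(A)** Every cost operator has a splitting with $\operatorname{par}\partial\psi(x)=\operatorname{par}F(x)$ at every point $x$. In particular, every continuous monotone mapping on $\mathbb R^s$ has a continuous splitting with $\psi\in C^1$ (Theorem 3.4).

**(B)** If $s\le2$, every cost operator has a continuous splitting (Theorem 4.2).

**(C)** If $s\ge3$, some bounded cost operator is not of the form $\partial f+\widetilde F$ with $f$ convex and $\widetilde F$ single-valued, even if $\widetilde F$ may be discontinuous and nonmonotone (Theorem 4.4).

Thus multi-valued cost operators always reduce to single-valued mappings if and only if $s\le2$.

Among earlier results, Asplund's decomposition [4, 6] goes in the opposite direction to (1.3): it subtracts a subdifferential from $F$ and leaves a monotone remainder, which need not be single-valued. Zajíček [24], Veselý [23], and Alberti and Ambrosio [1] describe the set where a monotone operator is multi-valued, but do not decompose the operator. Algorithms with nonlinear kernels are studied by Bùi and Combettes [8] and by Giselsson [12], who take a suitable kernel as given.

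The main difficulty in (A) is to keep $\psi$ from acquiring singularities that $F$ does not have. In the related setting of differences of convex functions this is impossible: Pavlica [20] constructed such a difference of class $C^1$ that is not a difference of convex $C^1$ functions. We build $\psi$ from the conjugate of a solution of $v-\operatorname{div}F(\nabla v)\ni q$. In conjugate variables this resembles Donaldson's $J$-equation [10]. Convexity of $v$ comes from Korevaar's concavity maximum principle [15]; see also [2]. The constant rank theorem [16], which controls flat pieces for smooth elliptic equations, is not available here. We use instead a perturbation argument on sections of nearly maximal volume. The use of sections to study strict convexity goes back to Caffarelli [9].

Section 2 collects the tools. Section 3 proves (A), and Section 4 proves (B) and (C). Section 5 gives the algorithm and its convergence.

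## 2. Preliminaries

We write $B$ for the open unit ball, $|S|$ for Lebesgue measure and $u^*$ for the Fenchel conjugate of $u$. For matrices, $M:N=\operatorname{tr}(M^TN)$, and inequalities are meant in the semidefinite order. For a vector field $b$, we set $Eb=\frac12(Db+Db^T)$ in the sense of distributions.

The following facts can be found in [1, 5, 21]. On the interior of its domain, a maximal monotone operator is locally bounded and upper semicontinuous, has compact convex values, and is single-valued almost everywhere. We therefore also regard it as a locally bounded vector field, and then $EF\ge0$. Its domain contains the interior of the convex hull of that domain. A finite convex function is twice differentiable almost everywhere, and its distributional Hessian dominates its pointwise Hessian.

**Lemma 2.1.** *Let $U$ be an open ball or $\mathbb R^s$.*

(i) *If $b\in L^\infty_{loc}(U;\mathbb R^s)$ and $Eb\ge0$, then $b$ agrees almost everywhere with a maximal monotone operator whose domain contains $U$. The values of this operator on $U$ are uniquely determined.*

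(ii) *Let $F,G$ be maximal monotone with domains containing $U$, and let $\psi:U\to\mathbb R$ be convex. If $\nabla\psi=F+G$ almost everywhere in $U$, then $\partial\psi(x)=F(x)+G(x)$ for all $x\in U$.*

*Proof.* Mollifications of $b$ are monotone on smaller balls. Hence $b$ is monotone on its Lebesgue points, and any maximal monotone extension gives existence in (i).

Let $x\in U$ and $\|e\|=1$. In any set of full measure we can choose $x_j\to x$ with $(x_j-x)/\|x_j-x\|\to e$. For $w_j\in F(x_j)$ we have

$$\lim_{j\to\infty}\langle w_j,e\rangle=\max_{w\in F(x)}\langle w,e\rangle.\tag{2.1}$$

Here monotonicity bounds the lower limit, and upper semicontinuity bounds the upper limit. The same formula holds for $G$ and $\partial\psi$. Comparing support functions gives uniqueness and (ii). □

**Remark 2.2.** Let $F$ be monotone and Hausdorff continuous on $\mathbb R^s$, and let $u,u'\in F(x)$. There are $v_t\in F(x+t(u-u'))$ with $v_t\to u'$ as $t\downarrow0$. Since $\langle v_t-u,u-u'\rangle\ge0$, we get $u=u'$.

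The next lemma reduces the construction of splittings to a local problem.

**Lemma 2.3.** *Let $F$ be a cost operator and $\{B_i\}$ a locally finite cover of $\mathbb R^s$ by open balls. Let $\chi_i\in C_c^\infty(B_i)$ form a partition of unity. Suppose that $\psi_i:B_i\to\mathbb R$ is convex and $D^2\psi_i\ge EF$ on $B_i$. Then $F$ has a splitting $(\psi,G)$ such that $\partial\psi(x)$ is a translate of $\sum_i\chi_i(x)\partial\psi_i(x)$ for every $x$.*

*Proof.* The $\psi_i$ are locally Lipschitz, so $D^2(\sum\chi_i\psi_i)$ differs from $\sum\chi_iD^2\psi_i$ by a locally bounded field. Choose a smooth, convex, increasing function $\vartheta$ with sufficiently large derivative. Then

$$\psi=\sum_i\chi_i\psi_i+\vartheta(\|\cdot\|^2)$$

satisfies $D^2\psi\ge EF+I$. Thus $\psi$ is convex, and Lemma 2.1 applied to $\nabla\psi-F$ gives a strongly monotone $G$ satisfying (1.3). The last assertion follows from the product rule for directional derivatives. □

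## 3. Splittings without new singularities

Set $q(y)=\sqrt{1+\|y\|^2}$. A convex function that differs from $q$ by a bounded function is $1$-Lipschitz, and its conjugate is finite on $B$. In Lemmas 3.1 and 3.3 we assume that

$$F=F_0+I,\quad\text{where }F_0\text{ is a cost operator with bounded range}.\tag{3.1}$$

**Lemma 3.1.** *Assume (3.1). Let $\lambda>0$, and let $f$ be convex with $f-q$ bounded. There are a convex function $u$ with $u-q$ bounded and a bounded measurable field $\Phi$ such that*

$$u-\lambda\operatorname{div}\Phi=f,\qquad\Phi\in F(\nabla u)\ \text{ a.e. in }\mathbb R^s.\tag{3.2}$$

*Moreover, $\Lambda D^2u^*\ge EF$ on $B$ for some constant $\Lambda>0$.*

*Proof.* Let $b_\varepsilon$ and $f_\varepsilon$ be the convolutions of $F$ and $f$ with a standard even mollifier. Their derivatives of each positive order are bounded, and $Eb_\varepsilon\ge I$. Consider the uniformly elliptic equation

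$$u_\varepsilon-\lambda\operatorname{div}b_\varepsilon(\nabla u_\varepsilon)=f_\varepsilon.\tag{3.3}$$

Since $\operatorname{div}b_\varepsilon(\nabla f_\varepsilon)=Eb_\varepsilon(\nabla f_\varepsilon):D^2f_\varepsilon$ is nonnegative and bounded, $f_\varepsilon$ is a subsolution and $f_\varepsilon+c_\varepsilon$ is a supersolution for a large constant $c_\varepsilon$.

On each ball, the Minty–Browder theorem gives a weak solution with boundary values $f_\varepsilon$. It lies between these two functions by comparison. We apply the interior De Giorgi–Nash and Schauder estimates [11] on unit balls and let the radius tend to infinity. This gives a smooth solution of (3.3) on $\mathbb R^s$ with $0\le u_\varepsilon-f_\varepsilon\le c_\varepsilon$ and with bounded first and second derivatives.

We show that $u_\varepsilon$ is convex. The function

$$\Gamma(y,z)=2u_\varepsilon(m)-u_\varepsilon(y)-u_\varepsilon(z),\qquad m=\tfrac12(y+z),$$

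is bounded above. Let $(y,z)$ maximize $\Gamma-\alpha(\|y\|^2+\|z\|^2)$. As $\alpha\downarrow0$, we have $\Gamma(y,z)\to\sup\Gamma$, and the gradients of $u_\varepsilon$ at $y,z,m$ differ by $o(1)$. Translating $y$ and $z$ together gives

$$X:=2D^2u_\varepsilon(m)-D^2u_\varepsilon(y)-D^2u_\varepsilon(z)\le4\alpha I.$$

By (3.3), the convexity of $f_\varepsilon$ and the boundedness of $D^2u_\varepsilon$,

$$\Gamma(y,z)\le\lambda\,Eb_\varepsilon(\nabla u_\varepsilon(m)):X+o(1)\le o(1).$$

Hence $u_\varepsilon$ is convex, and so it is $1$-Lipschitz.

Let $M$ bound all the $b_\varepsilon$ on $\overline B$. By the divergence theorem, the mean of the $2$-Lipschitz function $u_\varepsilon-f_\varepsilon$ over any unit ball is at most $\lambda sM$. Therefore

$$0\le\frac{u_\varepsilon-f_\varepsilon}{\lambda}=Eb_\varepsilon(\nabla u_\varepsilon):D^2u_\varepsilon\le\Lambda:=\frac2\lambda+sM.\tag{3.4}$$

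Suppose that $u_\varepsilon^*$ has a pointwise Hessian $H$ at $x\in B$. Differentiating $\nabla u_\varepsilon(\nabla u_\varepsilon^*(x))=x$ shows that $H$ is invertible and that $D^2u_\varepsilon=H^{-1}$ at the corresponding point. So (3.4) gives $Eb_\varepsilon(x):H^{-1}\le\Lambda$, whence $Eb_\varepsilon(x)\le\Lambda H$. Thus $\Lambda D^2u_\varepsilon^*\ge Eb_\varepsilon$ on $B$ as distributions.

Along a sequence $\varepsilon\downarrow0$, we have $u_\varepsilon\to u$ locally uniformly, $\nabla u_\varepsilon\to\nabla u$ almost everywhere, and $b_\varepsilon(\nabla u_\varepsilon)\to\Phi$ weakly$^*$ in $L^\infty$. Since $F$ is upper semicontinuous with compact convex values, $\Phi\in F(\nabla u)$ almost everywhere. The functions $u_\varepsilon-q$ are uniformly bounded, so $u_\varepsilon^*\to u^*$ locally uniformly on $B$. All the assertions pass to the limit. □

For a convex function $v$, a centre $c$ and $\tau>0$, define

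$$y_\tau=c+\tau(y-c),\qquad v_\tau(y)=v(c)+\frac{v(y_\tau)-v(c)}{\tau}.$$

Then $v_\tau$ is nondecreasing in $\tau$, $v_1=v$, and $\nabla v_\tau(y)=\nabla v(y_\tau)$. These dilations will be our barriers. The next lemma finds centres for which they separate from $v$ outside a set of controlled volume.

**Lemma 3.2.** *Let $v:\mathbb R^s\to\mathbb R$ be convex, and let $A_0\le v$ be affine with $v-A_0\to\infty$ at infinity. Suppose that $Q=\{v=A_0\}$ is nonempty and that $v$ is differentiable at each point of $Q$. Fix $\sigma>1$ and $N>0$.*

*Then there are a constant $R$, a sequence of numbers $h\downarrow0$, and for each such $h$ an affine function $A\le v+h$, with the following properties. The set $S=\{v\le A\}$ is a convex body containing $Q$, and $S\to Q$ in the Hausdorff distance. If $c$ is the centroid of $S$ and $\tau\in\{\sigma,1/\sigma\}$, then $Z_\tau=\{|v_\tau-v|\le Nh\}$ satisfies*

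$$|Z_\tau|\le R|S|,\qquad\sup_{y\in Z_\tau}\big[\operatorname{dist}(y,Q)+\operatorname{dist}(y_\tau,Q)\big]\to0.\tag{3.5}$$

*Proof.* Call an affine function $A$ *$h$-admissible* if $A\le v+h$ on $\mathbb R^s$ and $A\ge v$ on $Q$. Put $S_A=\{v\le A\}$. The slope of such an $A$ is an $h$-subgradient of $v$ at the points of $Q$. By differentiability and coercivity, $A\to A_0$ and $S_A\to Q$ as $h\downarrow0$, uniformly over admissible $A$.

Let $V(h)$ be the supremum of $|S_A|$ over $h$-admissible $A$. For small $h$ it is finite, and the choice $A=A_0+h$ shows that it is at least a positive multiple of $h^s$. Set

$$K=(s+1)\Big(1+\frac{N\sigma}{\sigma-1}\Big).$$

There are arbitrarily small $h$ with $V(Kh)\le K^{s+1}V(h)$. Otherwise $V(K^{-j}h_0)=O(K^{-j(s+1)})$ for some $h_0>0$, contrary to the lower bound. For these $h$, choose an $h$-admissible $A$ such that $S=S_A$ has $|S|\ge V(h)/2$.

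We use Minkowski's inclusion $-(S-c)\subseteq s(S-c)$. It implies

$$S-S\subseteq(s+1)(S-c).\tag{3.6}$$

It also implies that an affine function which is nonnegative on $S$ is bounded there by $s+1$ times its value at $c$.

Let $y\in Z_\sigma$, and let $T$ be an affine function supporting $v$ at $y$. From $v(y_\sigma)\ge T(y_\sigma)$ we get

$$Nh\ge v_\sigma(y)-v(y)\ge(1-1/\sigma)\big(v(c)-T(c)\big).$$

Hence $(A-T)(c)\le Kh/(s+1)$. Since $A-T\ge0$ on $S$, it follows that $A\le T+Kh$ on $S$. Thus $T+Kh$ is $Kh$-admissible, and the convex set $S'=S_{T+Kh}$ satisfies

$$S\cup\{y\}\subseteq S',\qquad|S'|\le2K^{s+1}|S|.$$

Fix an integer $m\ge(2K)^{s+1}$. The $m+1$ sets $\frac12S+\frac12\big(c+\frac jm(y-c)\big)$, $0\le j\le m$, lie in $S'$, and their total volume exceeds $|S'|$. Two of them must meet, so $y-c\in m(S-S)$. By (3.6), $|Z_\sigma|\le(m(s+1))^s|S|$.

Since $y\in S'$, we have $\operatorname{dist}(y,Q)\to0$ uniformly. The same holds for $y_\sigma$, because

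$$0\le(v-A_0)(y_\sigma)\le\sigma\big[(v-A_0)(y)+Nh\big].$$

Finally, let $y\in Z_{1/\sigma}$ and $z=y_{1/\sigma}$. Then $v_\sigma(z)-v(z)=\big(v(y)-v_{1/\sigma}(y)\big)/\sigma$. So $z\in Z_\sigma$ and $y=z_\sigma$, which proves (3.5) for $\tau=1/\sigma$ as well. □

We can now show that the flat pieces of the solution extend only in directions in which $F$ is multi-valued.

**Lemma 3.3.** *Assume (3.1), and let $(v,\Phi)$ be given by Lemma 3.1 for $\lambda=1$ and $f=q$. Then*

$$\operatorname{par}\partial v^*(x_0)\subseteq\operatorname{par}F(x_0),\quad\forall x_0\in B.$$

*Proof.* Let $A_0=\langle x_0,\cdot\rangle-v^*(x_0)$, so that $Q=\partial v^*(x_0)=\{v=A_0\}$. Since $\|x_0\|<1$, the function $v-A_0$ is coercive. By Lemma 3.1 and $EF\ge I$, the function $v^*$ is strongly convex on $B$. If $y\in Q$ and $x\in\partial v(y)$, then $v^*$ is affine on $[x_0,x]$, so $x=x_0$. Thus $v$ is differentiable on $Q$ with gradient $x_0$.

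Suppose the assertion fails. Then there are a vector $a$ and points $y^0,y^1\in Q$ such that $\langle a,\cdot\rangle$ is constant on $F(x_0)$ and

$$\langle a,e\rangle\ne0,\qquad e:=\frac{y^1-y^0}{2(s+1)}.$$

*Step 1: Choice of constants.* Let $W$ be an open ball containing $Q$. Since $D^2q>0$, there are $\kappa>0$ and $\zeta\in C_c^\infty(\mathbb R^s)$ such that $q+\zeta$ is convex and $\zeta(y)=-\kappa\langle a,y\rangle^2$ on $W$. Put $\theta=\kappa\langle a,e\rangle^2/4$.

The function $\operatorname{div}\Phi=v-q$ is bounded and Lipschitz. We can therefore fix $\sigma\in(1,4/3]$ such that

$$|\tau(\operatorname{div}\Phi)(y_\tau)-\operatorname{div}\Phi(y)|\le\theta/4\tag{3.7}$$

for $\tau\in\{\sigma,1/\sigma\}$, all $y\in W$ and all centres $c\in W$.

Apply Lemma 3.2 with this $\sigma$ and $N=2\|\zeta\|_\infty/\theta$. All limits below are taken along the resulting sequence $h\downarrow0$. We may assume that $S$, $Z_\sigma$ and $Z_{1/\sigma}$ lie in $W$, and that $\lambda:=h/\theta<1$.

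*Step 2: A convex perturbation of $v$.* The function $f=(1-\lambda)v+\lambda(q+\zeta)$ is convex. Let $(u,\Psi)$ be the corresponding solution of (3.2). Then $u$ is convex, and the bounded Lipschitz function $w=(u-v)/\lambda$ satisfies

$$\operatorname{div}(\Psi-\Phi)=w-\zeta,\qquad\langle\Psi-\Phi,\nabla w\rangle\ge0.\tag{3.8}$$

For $k>\|\zeta\|_\infty$, test (3.8) with $\chi=\exp(-\alpha\|y\|)\max\{w-k,0\}$. This gives

$$(k-\|\zeta\|_\infty)\int\chi\le\alpha\|\Psi-\Phi\|_\infty\int\chi.$$

Taking $\alpha>0$ small shows that $w\le k$. The same argument applies to $-w$, so $|w|\le\|\zeta\|_\infty$. In particular, $u\to v$ uniformly.

*Step 3: Comparison with the dilations.* Define

$$r_+=\max\{u-v_\sigma-\lambda\zeta-h/2,\,0\},\qquad r_-=\max\{v_{1/\sigma}+\lambda\zeta-u-h/2,\,0\}.$$

We claim that

$$\int r_++\int r_-=o(h|S|).\tag{3.9}$$

Where $r_+>0$, we have

$$0\le v_\sigma-v<\lambda(w-\zeta)-h/2\le Nh.$$

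So $\{r_+>0\}\subseteq Z_\sigma$, and $w-\zeta>\theta/2$ on this set. The field $\Phi_\tau(y)=\Phi(y_\tau)$ belongs to $F(\nabla v_\tau(y))$ almost everywhere. By (3.7) and (3.8), $\operatorname{div}(\Psi-\Phi_\sigma)\ge\theta/4$ on $\{r_+>0\}$. The function $r_+$ is Lipschitz with compact support, so integration by parts and monotonicity give

$$\begin{aligned}\frac\theta4\int r_+&\le-\int_{\{r_+>0\}}\langle\Psi-\Phi_\sigma,\nabla u-\nabla v_\sigma-\lambda\nabla\zeta\rangle\\&\le\lambda\int_{Z_\sigma}|\langle\Psi-\Phi_\sigma,\nabla\zeta\rangle|.\end{aligned}$$

By (3.5) and the uniform convergence of $u$, every limit of gradients $\nabla u(y)$ or $\nabla v(y_\sigma)$ with $y\in Z_\sigma$ is a subgradient of $v$ at a point of $Q$. So these gradients tend uniformly to $x_0$. Now $F$ is upper semicontinuous, $\langle a,\cdot\rangle$ is constant on $F(x_0)$, and $\nabla\zeta$ is a bounded multiple of $a$ on $W$. Hence the last integrand tends to zero in $L^\infty(Z_\sigma)$. Since $|Z_\sigma|\le R|S|$, we obtain $\int r_+=o(h|S|)$.

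Where $r_->0$, we have $0\le v-v_{1/\sigma}<\lambda(\zeta-w)-h/2\le Nh$. This set lies in $Z_{1/\sigma}$, and $\operatorname{div}(\Phi_{1/\sigma}-\Psi)\ge\theta/4$ on it. The same computation completes the proof of (3.9).

*Step 4: The contradiction.* Let $y\in c+\frac14(S-c)$. By (3.6), $\pm e\in\frac12(S-c)$. Since $\sigma\le4/3$, the points $(y\pm e)_\sigma$ lie in $S$. On $S$ we have $A-h\le v\le A$, and therefore

$$v_\sigma(y\pm e)\le A(y\pm e),\qquad v_{1/\sigma}(y)\ge A(y)-2h.$$

Also $\lambda[\zeta(y+e)+\zeta(y-e)-2\zeta(y)]=-8h$. The convexity of $u$ and the definition of $r_\pm$ now give

$$0\le u(y+e)+u(y-e)-2u(y)\le6h-8h+r_+(y+e)+r_+(y-e)+2r_-(y).$$

Integrating over $y$ yields $4^{-s}h|S|\le\int r_++\int r_-$, which contradicts (3.9). □

**Theorem 3.4.** *Every cost operator $F$ on $\mathbb R^s$ has a splitting $(\psi,G)$ such that*

$$\operatorname{par}G(x)\subseteq\operatorname{par}\partial\psi(x)=\operatorname{par}F(x),\quad\forall x\in\mathbb R^s.$$

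*In particular, $\psi$ is differentiable exactly where $F$ is single-valued. If $F:\mathbb R^s\to\mathbb R^s$ is continuous and monotone, then $\psi\in C^1$ and the splitting is continuous.*

*Proof.* Take a locally finite cover of $\mathbb R^s$ by open unit balls $B_i$. Fix $i$ and translate so that $B_i=B$. Choose a closed ball $D$ whose interior contains $F(B)$, and let $N_D$ be its normal cone operator. By the sum theorem [5], $F^{-1}+N_D$ is maximal monotone. It has bounded domain and is therefore onto. So $F_0=(F^{-1}+N_D)^{-1}$ is a cost operator with bounded range. It contains $F$ on $B$, and by Lemma 2.1 it equals $F$ there.

Apply Lemmas 3.1 and 3.3 to $F_0+I$. The function $\psi_i=\Lambda v^*$ satisfies $D^2\psi_i\ge EF$ and $\operatorname{par}\partial\psi_i(x)\subseteq\operatorname{par}F(x)$ on $B_i$. Lemma 2.3 gives a splitting with $\operatorname{par}\partial\psi(x)\subseteq\operatorname{par}F(x)$. The other inclusions follow from (1.3).

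For the last assertion, a continuous monotone mapping on $\mathbb R^s$ is maximal monotone, and a differentiable convex function is of class $C^1$. □

## 4. Reduction to single-valued problems

In the plane, write $\operatorname{curl}b=\partial_1b_2-\partial_2b_1$. For smooth $b$,

$$\det Db=\det Eb+\tfrac14(\operatorname{curl}b)^2.\tag{4.1}$$

Bourgain and Brezis [7] showed that every periodic $L^2$ function of mean zero is the curl of a continuous planar field. We need a solution that is also monotone. The separation argument below is of the kind used by Lamari [18].

**Lemma 4.1.** *Let $\omega\in L^2_{loc}(\mathbb R^2)$ be $\mathbb Z^2$-periodic with mean zero. There is a continuous monotone mapping $G:\mathbb R^2\to\mathbb R^2$ with $\operatorname{curl}G=\omega$.*

*Proof.* Integrals and norms are taken over the torus $\mathbb R^2/\mathbb Z^2$. First let $\omega\ne0$ be smooth. Put $\Lambda=\|\omega\|_2$, and choose a smooth periodic field $p$ with $\operatorname{curl}p=\omega$. We claim that

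$$\Lambda I+Ep+D^2\varphi>0\tag{4.2}$$

for some smooth periodic function $\varphi$.

If not, the Hahn–Banach theorem separates these matrix fields from the open cone of continuous positive definite fields. We obtain a nonzero positive semidefinite matrix measure $\mu$ with

$$\operatorname{div}\operatorname{div}\mu=0,\qquad\int(\Lambda I+Ep):d\mu\le0.$$

This is impossible once we show that the first relation implies

$$\Big|\int Ep:d\mu\Big|\le\frac\Lambda2\int d(\operatorname{tr}\mu).\tag{4.3}$$

By mollification it suffices to treat smooth $\mu$. The equation $\operatorname{div}\operatorname{div}\mu=0$ is the Saint-Venant compatibility condition for the cofactor matrix of $\mu$. Fourier series therefore give $\operatorname{cof}\mu=M+Em$, where $M$ is the mean of $\operatorname{cof}\mu$ and $m$ is a smooth periodic field. Since the determinant is a null Lagrangian, (4.1) gives

$$\det M=\int\Big[\det(\operatorname{cof}\mu+tEp)+\tfrac14(\operatorname{curl}m+t\omega)^2\Big],\quad\forall t\in\mathbb R.$$

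At $t=0$ we get $\|\operatorname{curl}m\|_2\le2\sqrt{\det M}\le\operatorname{tr}M=\int\operatorname{tr}\mu$. The coefficient of $t$ gives $\int\mu:Ep=-\frac12\int\omega\operatorname{curl}m$. The Cauchy–Schwarz inequality proves (4.3), and hence (4.2).

Let $G(x)=\Lambda x+p(x)+\nabla\varphi(x)$, adjusted by a constant so that $G(0)=0$. This mapping is monotone, has curl $\omega$, and satisfies $G(x+k)=G(x)+\Lambda k$ for $k\in\mathbb Z^2$. For $x\in[0,1]^2$ and $k\in\{-1,2\}^2$, monotonicity gives

$$\langle G(x),k-x\rangle\le\Lambda\langle k,k-x\rangle\le8\Lambda.$$

The convex hull of the four vectors $k-x$ contains the unit disc, so $\|G(x)\|\le8\Lambda$. Consequently

$$\|G(x)\|\le(10+\|x\|)\|\omega\|_2,\quad\forall x\in\mathbb R^2.\tag{4.4}$$

In general, write $\omega=\sum_j\omega_j$, where the $\omega_j$ are smooth, periodic and of mean zero, and $\sum_j\|\omega_j\|_2<\infty$. By (4.4), the series of the corresponding mappings converges locally uniformly. Its sum has the required properties. □

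**Theorem 4.2.** *If $s\le2$, every cost operator $F$ on $\mathbb R^s$ has a continuous splitting $(\psi,G)$. For all $C$ and $g$, the points $x^*$ solving Problem (1.1) are exactly the solutions of $VI(C,-G,g+\psi)$.*

*Proof.* If $s=1$, then $F$ is a subdifferential and we take $G=I$.

Let $s=2$, and let $b_\varepsilon$ be a mollification of $F+I$. It is injective, and $Eb_\varepsilon\ge0$. For each disc $D$, (4.1) and the change of variables formula give

$$\frac14\int_D(\operatorname{curl}b_\varepsilon)^2\le\int_D\det Db_\varepsilon=|b_\varepsilon(D)|.$$

The right side stays bounded as $\varepsilon\downarrow0$. Hence $\operatorname{curl}F\in L^2_{loc}$.

Take a locally finite cover by discs $B_i$ of radius $1/4$. Extend $-\operatorname{curl}F$ from $B_i$ to a periodic $L^2$ function of mean zero, and let $G_i$ be given by Lemma 4.1. The field $F+G_i$ is curl-free on $B_i$, so it equals $\nabla\psi_i$ with $D^2\psi_i=EF+EG_i\ge EF$. Thus $\psi_i$ is convex, and $\partial\psi_i=F+G_i$ on $B_i$ by Lemma 2.1.

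Since $F(x)$ is convex, Lemma 2.3 gives a splitting for which $\partial\psi(x)$ is a translate of $F(x)$. Comparing support functions in (1.3) shows that $G(x)$ is a singleton.

Extend $g$ by $+\infty$ outside $C$. Both problems in the statement are then equivalent to $0\in F(x^*)+\partial g(x^*)$. □

In dimension three, the Hessian of $\nu(x)=\|x\|$ has rank two. This leaves room for an obstruction at every scale. Put $\Sigma=\{x\in\mathbb R^3:1<\|x\|<2\}$. Fix a nonnegative $\chi\in C_c^\infty(\Sigma)$ that equals $1$ on an open ball $B_0\subseteq\Sigma\cap\{x_3>1\}$.

**Lemma 4.3.** *There is $c_0>0$ with the following property. For each $\eta>0$ there is a field $P$ with compact support in $\Sigma$, smooth apart from normal jumps across finitely many planes, such that:*

(i) *$\|P\|_\infty\le\eta$, and $D^2\nu+\eta I+EP\ge0$ on $\Sigma$;*

(ii) *if $J$ is the jump part of $EP$, then every convex $f:2B\to\mathbb R$ with $D^2f\ge J$ satisfies $\int f\Delta\chi\ge\int\nu\Delta\chi+c_0$.*

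*Proof.* Let $\alpha(x)=x_1/x_3$ on $B_0$. The vectors $\nabla\alpha$ and $\nabla\alpha\times x$ are nonzero, orthogonal to each other and orthogonal to $x$. Fix a nonzero $\vartheta\in C_c^\infty(B_0)$ with $|\vartheta|\,\|\nabla\alpha\|\,\|\nabla\alpha\times x\|\le1/2$, and set

$$p=k^{-2}\,\nabla\big(\vartheta\cos(k\alpha)\big)\times x.$$

Then $\operatorname{div}p=0$. As $k\to\infty$, we have $p=O(1/k)$ and

$$Dp=-\vartheta\cos(k\alpha)\,(\nabla\alpha\times x)\otimes\nabla\alpha+O(1/k).$$

It follows that $\int Ep:Ep$ has a positive limit $2c_0$, which does not depend on $\eta$. On $\Sigma$, the matrix $D^2\nu$ is at least one half of the orthogonal projection onto $x^\perp$. So we can fix $k$ such that $\|p\|_\infty\le\eta/2$ and

$$M:=D^2\nu+\tfrac\eta2I+Ep>0,\qquad\mu:=\chi I+Ep\ge0,\qquad\int Ep:Ep>c_0.$$

We have $\operatorname{tr}Ep=0$ and $\operatorname{div}\operatorname{div}Ep=\Delta\operatorname{div}p=0$. Therefore

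$$\operatorname{div}\operatorname{div}\mu=\Delta\chi,\qquad\int\mu:M>\int\nu\Delta\chi+c_0.\tag{4.5}$$

Next we convert $M$ into jumps. Choose $\widetilde\chi\in C_c^\infty(\Sigma)$ with $0\le\widetilde\chi\le1$ and $\widetilde\chi=1$ on $\operatorname{supp}\chi$. As in Nash [19], there is a finite decomposition

$$\widetilde\chi M=\sum_i\vartheta_i\,\xi_i\otimes\xi_i$$

with constant, pairwise nonparallel unit vectors $\xi_i$ and $0\le\vartheta_i\in C_c^\infty(\Sigma)$. Indeed, such a decomposition with affine coefficients holds near any positive definite matrix, and a partition of unity joins the local ones. With $\beta(t)=\lfloor t\rfloor-t$, put

$$P=p+\frac1m\sum_i\vartheta_i\,\beta(m\langle\xi_i,x\rangle)\,\xi_i.$$

Then $EP=Ep-\widetilde\chi M+J+O(1/m)$, where the error is uniform and

$$J=\frac1m\sum_i\vartheta_i\,\xi_i\otimes\xi_i\;\mathcal H^2\big|_{\{m\langle\xi_i,x\rangle\in\mathbb Z\}}\ge0.$$

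Hence $D^2\nu+\eta I+EP=(1-\widetilde\chi)M+\frac\eta2I+J+O(1/m)$, and (i) holds for large $m$.

As $m\to\infty$, the measures $J$ converge weakly to $\widetilde\chi M\,dx$. By (4.5), we can fix $m$ so that also $\int\mu:dJ\ge\int\nu\Delta\chi+c_0$. If $D^2f\ge J$, then $\int f\Delta\chi=\int\mu:d(D^2f)\ge\int\mu:dJ$. This proves (ii). □

**Theorem 4.4.** *For each $s\ge3$ there is a bounded cost operator $F$ on $\mathbb R^s$ with the following property: there is no convex function $f$, finite near $0$, such that $\partial f(x)$ is a translate of $F(x)$ for all $x$ near $0$. In particular, $F$ has no continuous splitting.*

*Proof.* Let $s=3$. Take $P_j$ and $J_j$ from Lemma 4.3 with $\eta=2^{-j}$, let $Pr$ be the metric projection onto $2\overline B$, and set

$$b(x)=\frac{x}{\|x\|}+\sum_{j=1}^\infty\big[2^{-j}Pr(2^jx)+P_j(2^jx)\big].$$

The series converges uniformly, and its sum tends to $0$ as $x\to0$. The shells $2^{-j}\Sigma$ are disjoint, $Pr$ is monotone and equals the identity on $\Sigma$, and $D^2\nu(x)=2^jD^2\nu(2^jx)$. So Lemma 4.3(i) gives $Eb\ge0$, first for the partial sums and then in the limit. Let $F$ be the bounded cost operator associated with $b$ by Lemma 2.1. By (2.1), $F(0)=\overline B$.

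Suppose that $f$ exists. After subtracting an affine function, $f(0)=0$ and $\partial f(0)=\overline B$. Then $f_j(x)=2^jf(2^{-j}x)$ converges to $\nu$ locally uniformly.

Let $j$ be large, and let $x\in\Sigma$ lie on exactly one jump plane of $P_j$. The set $F(2^{-j}x)$ is a segment normal to that plane, whose length is the size of the jump of $P_j$ at $x$. The set $\partial f_j(x)$ is a translate of this segment. Thus $\nabla f_j$ has the same jumps as $P_j$ across these planes, and the restriction of the positive semidefinite measure $D^2f_j$ to their union in $\Sigma$ equals $J_j$. Lemma 4.3(ii) gives

$$\int f_j\Delta\chi\ge\int\nu\Delta\chi+c_0,$$

which contradicts $f_j\to\nu$.

For $s>3$, use $F(x_1,x_2,x_3)\times\{0\}$. Restricting $f$ to $\mathbb R^3\times\{0\}$ projects its subdifferentials onto $\mathbb R^3$, so the previous case applies. □

**Remark 4.5.** Take $C=\mathbb R^s$ and $g=-\langle w,\cdot\rangle$. Then $x$ solves Problem (1.1) exactly when $w\in F(x)$. For the operator of Theorem 4.4, there are therefore no single-valued $\widetilde F$ and finite convex $f$ such that Problem (1.1) and $VI(\mathbb R^s,\widetilde F,g+f)$ have the same solutions for every linear $g$.

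## 5. Proximal-like subgradient algorithm

Let $(\psi,G)$ be a continuous splitting of $F$, and let $\beta>0$ be a strong monotonicity constant of $G$. We extend $g$ by $+\infty$ outside $C$, and write $\Omega$ for the set of points $x^*$ solving Problem (1.1).

**Algorithm 5.1.**

**Step 0.** Choose $x^0\in\mathbb R^s$ and numbers $\gamma_k$ with $0<\inf_k\gamma_k\le\sup_k\gamma_k<2$.

**Step 1.** $(k=0,1,\dots)$ Compute

$$y^k=\operatorname{argmin}\{\psi(y)+g(y)-\langle G(x^k),y\rangle:y\in C\}.$$

Terminate if $y^k=x^k$.

**Step 2.** Put $d^k=G(x^k)-G(y^k)$, $\rho_k=\langle x^k-y^k,d^k\rangle/\|d^k\|^2$ and

$$x^{k+1}=x^k-\gamma_k\rho_kd^k.$$

Repeat Step 1 with $k+1$ in place of $k$.

**Remark 5.2.** By (1.3), $\psi$ is strongly convex. So $y^k$ is well defined and is a continuous function of $x^k$. Strong monotonicity gives $d^k\ne0$ in Step 2. For $\psi=\|\cdot\|^2/(2\lambda)$ the algorithm is (1.2).

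The convergence argument below is the standard one for such schemes [8, 12, 13, 22]; what Theorems 3.4 and 4.2 add is the existence of the kernel. That kernel is not explicit, and we make no claim about the cost of Step 1.

**Theorem 5.3.** *Let $F$ be a cost operator on $\mathbb R^s$. Assume that $F$ is single-valued or that $s\le2$. Then there is a pair $(\psi,G)$, depending only on $F$, such that the following holds for all $C$ and $g$ with $\Omega\ne\emptyset$. Either Algorithm 5.1 terminates at a point of $\Omega$, or $\{x^k\}$ and $\{y^k\}$ converge to the same point of $\Omega$.*

*Proof.* Take the continuous splitting from Theorem 3.4 or Theorem 4.2. The optimality condition in Step 1 is $G(x^k)\in\partial\psi(y^k)+\partial g(y^k)$. By (1.3), this means

$$d^k\in F(y^k)+\partial g(y^k).\tag{5.1}$$

If $y^k=x^k$, then $d^k=0$ and $x^k\in\Omega$.

Suppose the algorithm does not terminate, and let $x^*\in\Omega$. By (5.1) and monotonicity, $\langle d^k,y^k-x^*\rangle\ge0$. Hence

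$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma_k(2-\gamma_k)\frac{\langle x^k-y^k,d^k\rangle^2}{\|d^k\|^2}.\tag{5.2}$$

So $\{x^k\}$ is bounded, and by continuity so are $\{y^k\}$ and $\{d^k\}$. Since $\langle x^k-y^k,d^k\rangle\ge\beta\|x^k-y^k\|^2$, summing (5.2) gives $x^k-y^k\to0$. The uniform continuity of $G$ on bounded sets then gives $d^k\to0$.

The operator $F+\partial g$ is maximal monotone, so its graph is closed. By (5.1), every cluster point of $\{x^k\}$ lies in $\Omega$. Applying (5.2) to one such cluster point shows that the whole sequence converges to it, and so does $\{y^k\}$. □

## References

[1] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z., **230** (1999), 259-316.

[2] O. Alvarez, J.-M. Lasry and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl., **76** (1997), 265-288.

[3] P.N. Anh, H.T.C. Thach and J.K. Kim, *Proximal-like subgradient methods for solving multi-valued variational inequalities*, Nonlinear Funct. Anal. Appl., **25**(3) (2020), 437-451.

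[4] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., **18**, Part 1 (1970), 1-9.

[5] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[6] J.M. Borwein and H. Wiersma, *Asplund decomposition of monotone operators*, SIAM J. Optim., **18** (2007), 946-960.

[7] J. Bourgain and H. Brezis, *On the equation div Y = f and application to control of phases*, J. Amer. Math. Soc., **16** (2003), 393-426.

[8] M.N. Bùi and P.L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl., **491** (2020), 124315.

[9] L.A. Caffarelli, *A localization property of viscosity solutions to the Monge-Ampère equation and their strict convexity*, Ann. of Math., **131** (1990), 129-134.

[10] S.K. Donaldson, *Moment maps and diffeomorphisms*, Asian J. Math., **3** (1999), 1-15.

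[11] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[12] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim., **31** (2021), 2199-2226.

[13] B.S. He, *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim., **35** (1997), 69-76.

[14] P. Kenderov, *Semi-continuity of set-valued monotone mappings*, Fund. Math., **88** (1975), 61-69.

[15] N.J. Korevaar, *Convex solutions to nonlinear elliptic and parabolic boundary value problems*, Indiana Univ. Math. J., **32** (1983), 603-614.

[16] N.J. Korevaar and J.L. Lewis, *Convex solutions of certain elliptic equations have constant rank Hessians*, Arch. Rational Mech. Anal., **97** (1987), 19-32.

[17] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747-756.

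[18] A. Lamari, *Courants kählériens et surfaces compactes*, Ann. Inst. Fourier, **49** (1999), 263-285.

[19] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math., **60** (1954), 383-396.

[20] D. Pavlica, *A d.c. $C^1$ function need not be difference of convex $C^1$ functions*, Comment. Math. Univ. Carolin., **46** (2005), 75-83.

[21] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[22] M.V. Solodov and P. Tseng, *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim., **34** (1996), 1814-1830.

[23] L. Veselý, *On the multiplicity points of monotone operators on separable Banach spaces*, Comment. Math. Univ. Carolin., **27** (1986), 551-570.

[24] L. Zajíček, *On the points of multiplicity of monotone operators*, Comment. Math. Univ. Carolin., **19** (1978), 179-189.
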